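\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\GFT}{\mathit{GFT}}
\allowdisplaybreaks

\title{Nearly Tight Welfare Bounds for Multi-unit Bilateral Trade\\ with Increasing Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the social welfare of dominant strategy incentive compatible (DSIC), ex-post individually rational (IR) and strongly budget balanced (SBB) mechanisms for a buyer and a seller who holds $k$ identical units. The two valuations are arbitrary increasing functions, drawn independently from known distributions with finite means. Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik asked whether the approximation factor $(2e-1)/(e-1)\approx 2.582$ for this setting can be improved. Later results on single-item trade place the best factor between $1.354$ and $2.355$.

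We show that no deterministic DSIC, IR, SBB mechanism, and no lottery over such mechanisms, guarantees a factor better than $1.767$ once $k\geq 400$, or better than $5/3$ once $k\geq 2$. We also show that, for every $k$, offering one suitably chosen bundle at one price achieves a factor of $1.787$. For these mechanisms, the best factor valid for all $k$ is thus determined to within $0.02$.
\end{abstract}

\section{Introduction}
A mechanism for a two-sided market has to obtain the consent of the agents who own the goods as well as that of the agents who want them. The smallest such market is \emph{bilateral trade}, with one seller and one buyer. Even there, Myerson and Satterthwaite \cite{MS} showed that private information forces a loss of welfare. We are interested in the size of this loss under three standard requirements.
\begin{itemize}
\item \emph{Dominant Strategy Incentive Compatibility (DSIC)}: Neither agent can gain by misreporting, whatever the other one reports.
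\item \emph{Individual Rationality (IR)}: A truthful agent never ends up worse off than without trade.
\item \emph{Strong Budget Balance (SBB)}: The seller receives exactly what the buyer pays.
\end{itemize}

Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik \cite{GGKLS} identified the deterministic mechanisms with these properties when the seller holds $k$ identical units. If valuations may be arbitrary increasing functions, such a mechanism can only propose one quantity at one price. They noted that a reduction of Blumrosen and Dobzinski \cite{BD} approximates the optimal welfare within a factor of $(2e-1)/(e-1)\approx2.582$ in this setting, and they posed the improvement of this factor as an open problem.

The difficulty is that the efficient quantity depends on both valuations, whereas the offered quantity may depend on neither. The mechanism can therefore lose welfare through its price and through its quantity. The present paper determines the combined loss almost exactly.

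\paragraph{Our Contribution.}
Let $\alpha_k$ be the best approximation factor that deterministic DSIC, IR, SBB mechanisms can guarantee with $k$ units, for increasing valuations drawn independently from known distributions with finite means. Lotteries over such mechanisms have the same best factor. We prove that
\[
1.7674\ldots=\frac{477+140\ln(3/2)}{302}\ \leq\ \sup_k\alpha_k\ \leq\ 1.787 .
\]

The lower bound is Theorem~\ref{thm:lower}. It comes from explicit finitely supported instances, and much of it appears with few units: $\alpha_2\geq5/3$ and $\alpha_{12}>7/4$, whereas $\alpha_1<1.355$ \cite{Lin}. In these instances almost every pair of types has a profitable quantity, but no one quantity serves too many pairs.

The upper bound is Theorem~\ref{thm:upper}, and it answers the question of \cite{GGKLS}. Along the way we show that mechanisms which always offer all $k\geq2$ units have a best factor of exactly $2$ (Corollary~\ref{cor:grand}). Any smaller factor therefore requires choosing the quantity. None of the proofs needs a computer.

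\paragraph{Related Literature.}
For a single item, the three requirements lead to fixed price mechanisms \cite{HR,CKLT}. Blumrosen and Dobzinski \cite{BD} showed that a fixed price obtains a $1-1/e$ fraction of the optimal welfare. This was improved by Kang, Pernice and Vondr\'ak \cite{KPV}, Cai and Wu \cite{CW}, and Liu, Ren and Wang \cite{LRW}, among others. The exact fraction $\beta_*=0.738024\ldots$ was found by Lin et al.\ \cite{Lin} and, independently, by Jiang, Gao and Cai (see the account in \cite{Lin}).

The closest earlier result is the reduction in \cite[Theorem 5.3]{BD}. It sells the whole supply as one item, and turns a single-item factor $\alpha$ into a factor $1+\alpha$ for increasing valuations. With the exact single-item constant this gives
\[
1.354<1/\beta_*\leq\sup_k\alpha_k\leq1+1/\beta_*<2.355,
\]
and we know of no better earlier bounds. For submodular valuations one can also trade unit by unit at a common price \cite{GGKLS}. Lin et al.\ \cite{Lin} give a two-unit instance on which every such price loses a factor of more than $1.371$.

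Segal-Halevi and Hassidim \cite{SH} prove impossibility results for several units in a different model, with exogenous prices, no priors, and the gain from trade as the objective. Dobzinski and Shaulker \cite{DS} show that for one item $\beta_*$ can be exceeded if the buyer's incentive constraint is only Bayesian.

Two of our ingredients come from the single-item literature. A rare buyer of very high value, facing a seller with an atom at zero, is a familiar feature of hard instances (see \cite{LRW,Lin}), and we use it for the largest bundles. Lemma~\ref{lem:tail} is an inequality version of the calculation behind the equalising seller of \cite{LRW,Lin}.

\section{Preliminaries}\label{sec:prelims}
We use the model of \cite{GGKLS}. An \emph{increasing valuation} is a strictly increasing function on $\{0,\ldots,k\}$ that vanishes at $0$. In an instance $(f,g,k)$, the buyer's valuation $v\sim f$ and the seller's valuation $w\sim g$ are increasing and independent. We assume that
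\[
b=\E[v(k)]\qquad\text{and}\qquad s=\E[w(k)]
\]
are finite. We write $[k]=\{1,\ldots,k\}$ and $x^+=\max\{x,0\}$.

It is convenient to describe the seller by her \emph{cost} $c(q)=w(k)-w(k-q)$ of giving up $q$ units. The map $w\mapsto c$ is a bijection on the set of increasing valuations, and $c(k)=w(k)$.

An outcome of an SBB mechanism is a pair $(q,p)$, meaning that $q$ units are traded for a \emph{total} payment of $p$. Relative to no trade, the buyer's utility is $v(q)-p$ and the seller's is $p-c(q)$. Thus IR says that $c(q)\leq p\leq v(q)$. The social welfare is $v(q)+w(k-q)$, and its expected optimum is
\begin{equation}\label{eq:opt}
\OPT=s+\E\Big[\max_{0\leq q\leq k}\big(v(q)-c(q)\big)\Big]\leq s+b .
\end{equation}
A mechanism, which may depend on $f$ and $g$, is an \emph{$\alpha$-approximation} if its expected welfare is at least $\OPT/\alpha$. As in \cite{GGKLS}, it must be DSIC, IR and SBB on all pairs of increasing valuations.

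For $q\in[k]$ and $p\geq0$, the \emph{offer} $(q,p)$ is the mechanism that selects $(q,p)$ if $c(q)\leq p\leq v(q)$, and selects $(0,0)$ otherwise. It is DSIC, IR and SBB. Its expected welfare is $s+\GFT(q,p)$, where
\[
\GFT(q,p)=\E\big[(v(q)-c(q))\,\ind[c(q)\leq p\leq v(q)]\big]
\]
is its \emph{gain from trade}. A best offer exists, since $\GFT(q,p)$ is upper semicontinuous in $p$ and tends to $0$ as $p\to\infty$. We use the following part of the characterisation in \cite[Theorem 3.1]{GGKLS}. For completeness, Appendix~\ref{app} gives a short proof.

\begin{theorem}[\cite{GGKLS}]\label{thm:char}
If a deterministic mechanism is DSIC, IR and SBB on all pairs of increasing valuations, then its range contains at most one outcome $(q,p)$ with $q\geq1$.
\end{theorem}

By IR, this outcome can be selected only when $c(q)\leq p\leq v(q)$. So no such mechanism has a higher expected welfare than the best offer, and by averaging no lottery over such mechanisms does either. The best approximation factor for $k$ units is therefore
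\[
\alpha_k=\sup_{(f,g,k)}\ \frac{\OPT}{s+\max_{q,p}\GFT(q,p)} .
\]

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $k\geq2$ we have $\alpha_k\geq5/3$. For all integers $n\geq1$ and $k\geq2n+2$,
\[
\alpha_k\ \geq\ \frac{477+140\ln(3/2)}{302}-\frac{35}{453\,n}.
\]
In particular, $\alpha_k>7/4$ for $k\geq12$, and $\alpha_k>1.767$ for $k\geq400$.
\end{theorem}

The optimal welfare in our instances has three sources: the seller's initial value, partial trades with an ordinary buyer, and the sale of a large bundle to a rare buyer of very high value. An offer keeps the first source, but from the other two together it gains no more than the third alone is worth.

We first reduce the task to designing the partial trades. The reduction lets us work with non-decreasing functions and with a seller who refuses when indifferent. For real $p$, define the \emph{strict gain}
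\[
\GFT^{<}(q,p)=\E\big[(v(q)-c(q))\,\ind[c(q)<p\leq v(q)]\big].
\]

\begin{lemma}\label{lem:reduction}
Let $v,c:\{0,\ldots,m\}\to[0,1]$ be independent, finitely supported, non-decreasing random functions with $v(0)=c(0)=0$. Let $\gamma>0$ be such that $\GFT^<(q,p)\leq\gamma$ for all $q\in[m]$ and all $p$, and such that $\Prob[c(m)=0]\geq\gamma/(1+\gamma)$. Put $\Gamma=\E[\max_{q}(v(q)-c(q))]$. Then for every $k>m$,
\[
\alpha_k\geq1+\frac{\Gamma}{\gamma+1/(1+\gamma)} .
\]
\end{lemma}
\begin{proof}
Using an extra coin for the seller, choose an event $Z\subseteq\{c(m)=0\}$ of probability $z=\gamma/(1+\gamma)$. For $m<q\leq k$, let $c(q)=0$ on $Z$ and $c(q)=1$ otherwise. Then $s=1-z=1/(1+\gamma)$.

Fix $\eta\in(0,1)$. With probability $1-\eta$, independently of everything else, the buyer is \emph{ordinary}: he has the given valuation, extended by $v(q)=1$ for $q>m$. Otherwise he is \emph{rare}, with $v(q)=0$ for $q\leq m$ and $v(q)=\gamma/\eta$ for $q>m$.

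All strict gains are still at most $\gamma$. For $q\leq m$ the rare buyer contributes nothing. For $q>m$ and $p\leq1$, only sellers in $Z$ trade, so the strict gain is at most $z\,\E[v(q)]\leq z(1+\gamma)=\gamma$. For $q>m$ and $p>1$, only the rare buyer trades, so it is at most $\eta\cdot\gamma/\eta=\gamma$. On the other hand, selling all units to the rare buyer shows that
\[
\E\Big[\max_{0\leq q\leq k}(v(q)-c(q))\Big]\geq(1-\eta)\Gamma+\gamma-\eta .
\]

To obtain increasing valuations, let $v'(q)=v(q)+\epsilon q$ and $c'(q)=c(q)+2\epsilon q$, with $\epsilon>0$. If $q\geq1$ and $c'(q)\leq p\leq v'(q)$, then $c(q)<p-\epsilon q\leq v(q)$. Also $v'(q)-c'(q)\leq v(q)-c(q)$. So in the perturbed instance the offer $(q,p)$ gains at most $\GFT^<(q,p-\epsilon q)\leq\gamma$. The perturbation raises $s$ by $2\epsilon k$ and lowers the maximum in \eqref{eq:opt} by at most $\epsilon k$. Hence
\[
\alpha_k\geq\frac{s+(1-\eta)\Gamma+\gamma-\eta}{s+2\epsilon k+\gamma},
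\]
and we let $\epsilon$ and $\eta$ tend to $0$.
\end{proof}

Taking $m=1$, $v(1)=1$, $c(1)=0$ and $\gamma=\Gamma=1$ already gives the bound $5/3$.

To do better, we lower $\gamma$ to $5/9$ while keeping $\Gamma$ close to $1$. Think of the quantity as time, so that each type's value or cost climbs through the levels $0$, $1/2$ and $1$. A third of the buyer types and a third of the seller types pause at level $1/2$. They arrive there in one order and leave in the \emph{reverse} order. Consider a buyer and a seller who both pause. If the buyer arrives first, then for a while his value is $1/2$ and her cost is $0$. If he arrives second, then he leaves first, and for a while his value is $1$ and her cost is $1/2$. In both cases some quantity is profitable. The remaining types jump directly from $0$ to $1$, with buyers moving as early, and sellers as late, as the bound $\gamma$ permits.

\begin{lemma}\label{lem:construction}
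For every $n\geq1$, the hypotheses of Lemma~\ref{lem:reduction} can be met with $m=2n+1$, $\gamma=5/9$ and
\[
\Gamma\geq\frac{25}{36}+\frac59\ln\frac32-\frac{5}{54n}.
\]
\end{lemma}
\begin{proof}
For $t\in[0,1/3]$ let
\[
h(t)=\frac{\gamma}{1-t}-\frac t2 .
\]
Since $\gamma>1/2$, this function is increasing, with $h(0)=5/9$ and $h(1/3)=2/3$. For $i=0,\ldots,n$, let $t_i=i/(3n)$ and $J_i=(2/3,\,2/3+t_i]$, and define on $[0,1]$ the functions
\[
A_i(x)=\ind[x\leq h(t_i)]+\tfrac12\ind[x\in J_i],\qquad B_i(x)=\tfrac12\ind[x\in J_i].
\]
The buyer draws $x$ and the seller draws $y$, independently and uniformly from $[0,1]$. For $i=0,\ldots,n$ we set
\begin{align*}
v(i+1)&=A_i(x), & c(i+1)&=B_i(y),\\
v(2n+1-i)&=1-B_i(x), & c(2n+1-i)&=1-A_i(y).
\end{align*}
The two lines agree at the quantity $n+1$, because $A_n+B_n=1$. Both $A_i$ and $B_i$ take values in $\{0,1/2,1\}$ and are non-decreasing in $i$. So $v$ and $c$ are finitely supported and non-decreasing. Moreover, $\Prob[c(m)=0]=h(0)=\gamma\geq\gamma/(1+\gamma)$.

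We now compute the strict gains, which vanish for $p\notin(0,1]$. Write $t=t_i$ and $h=h(t_i)$, so that $\E[A_i]=h+t/2$ and $\E[B_i]=t/2$. For $p\in(0,1/2]$ the strict gain is $\Prob[c(q)=0]\,\E[v(q)]$. For $p\in(1/2,1]$ it is $\Prob[v(q)=1]\,\E[1-c(q)]$. This gives the following values.
\[
\begin{array}{l|cc}
 & 0<p\leq1/2 & 1/2<p\leq1\\\hline
q=i+1 & (1-t)(h+t/2) & h(1-t/2)\\
q=2n+1-i & h(1-t/2) & (1-t)(h+t/2)
\end{array}
\]
By the definition of $h$ we have $(1-t)(h+t/2)=\gamma$. Since $h\leq2/3\leq1-t$, we also have
\[
\gamma-h(1-t/2)=\frac t2\,(1-t-h)\geq0 .
\]
So every strict gain is at most $\gamma$.

It remains to bound $\Gamma$. Let $\Delta=\max_q(v(q)-c(q))$, which lies in $\{0,1/2,1\}$. Then
\[
\Gamma=\tfrac12\Prob[\Delta\geq1/2]+\tfrac12\Prob[\Delta=1].
\]
Call the $n$ intervals $J_{i+1}\setminus J_i$, for $0\leq i<n$, \emph{cells}. We have $\Delta\geq1/2$ in each of the following cases:
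\begin{itemize}
\item $x\leq2/3$ or $y\leq2/3$, using the quantity $n+1$;
\item $x\in J_i$ and $y\notin J_i$ for some $i$, using the quantity $i+1$;
\item $y\in J_i$ and $x\notin J_i$ for some $i$, using the quantity $2n+1-i$.
\end{itemize}
One of these applies unless $x$ and $y$ lie in the same cell. Hence $\Prob[\Delta\geq1/2]\geq1-1/(9n)$.

We have $\Delta=1$ on each of the following disjoint events:
\begin{itemize}
\item $x\leq2/3$ and $y\leq2/3$, using the quantity $n+1$;
\item $x\leq h(t_i)$ and $y\in J_{i+1}\setminus J_i$, using the quantity $i+1$;
\item $y\leq h(t_i)$ and $x\in J_{i+1}\setminus J_i$, using the quantity $2n+1-i$.
\end{itemize}
Hence $\Prob[\Delta=1]\geq\frac49+\frac2{3n}\sum_{i<n}h(t_i)$. As $h$ is increasing,
\[
\frac1{3n}\sum_{i=0}^{n-1}h(t_i)\geq\int_0^{1/3}h(t)\,dt-\frac{h(1/3)-h(0)}{3n}
=\frac59\ln\frac32-\frac1{36}-\frac1{27n}.
\]
Altogether,
\[
\Gamma\geq\frac12-\frac1{18n}+\frac29+\frac59\ln\frac32-\frac1{36}-\frac1{27n}
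=\frac{25}{36}+\frac59\ln\frac32-\frac5{54n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $5/3$ was obtained after Lemma~\ref{lem:reduction}. For $\gamma=5/9$ we have $\gamma+1/(1+\gamma)=151/126$. So for $k\geq2n+2$ the two lemmas give
\[
\alpha_k\geq1+\frac{126}{151}\Big(\frac{25}{36}+\frac59\ln\frac32-\frac5{54n}\Big)
=\frac{477+140\ln(3/2)}{302}-\frac{35}{453n}.
\]
This exceeds $1.76743-0.0773/n$. The last two claims follow with $n=5$ and $n=199$.
\end{proof}

\section{Approximation Mechanisms}\label{sec:approx}
We now show that the instances of Section~\ref{sec:lower} are nearly the worst possible.

\begin{theorem}\label{thm:upper}
Let $(f,g,k)$ be an instance with independent increasing valuations and finite means. The offer $(q,p)$ that maximises $\GFT(q,p)$ is a $1.787$-approximation to the optimal social welfare. Hence $\alpha_k\leq1.787$ for every $k$.
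\end{theorem}

Suppose that no offer gains more than $\gamma$. We draw two consequences. The offers of all $k$ units force $s$ to be large. The other offers force the seller's cost to rise along with the buyer's value, which keeps $\OPT$ away from the bound $s+b$ in \eqref{eq:opt}. We start with the offers of all $k$ units. Let
\[
R(p)=\E[(v(k)-p)^+],\qquad
\varphi(r)=\begin{cases}1-\gamma^2/r^2&\text{if } r\geq\gamma,\\ 0&\text{otherwise.}\end{cases}
\]
For $\gamma>0$ the function $\varphi$ is non-decreasing, and for $x\geq0$,
\begin{equation}\label{eq:Phi}
\Phi(x):=\int_\gamma^{\gamma+x}\varphi(r)\,dr=\frac{x^2}{\gamma+x}.
\end{equation}

\begin{lemma}\label{lem:tail}
If $0<\gamma<b$ and $\GFT(k,p)\leq\gamma$ for all $p$, then $s\geq\int_0^\infty\varphi(R(p))\,dp$.
\end{lemma}
\begin{proof}
Let $L(p)=\E[(p-c(k))^+]$. Split $v(k)-c(k)$ into $v(k)-p$ and $p-c(k)$. By independence, for almost every $p$,
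\[
\GFT(k,p)=\Prob[c(k)\leq p]\,R(p)+\Prob[v(k)\geq p]\,L(p)=L'(p)R(p)-R'(p)L(p).
\]
The function $R$ is continuous and non-increasing, starts at $b$, and tends to $0$. Choose $P$ with $R(P)=\gamma$. On $[0,P]$ the function $L/R$ is Lipschitz, vanishes at $0$, and has derivative at most $\gamma/R^2$ almost everywhere. Therefore $L(P)\leq\gamma^2\int_0^PR(p)^{-2}\,dp$, and
\[
s\geq\E[\min\{c(k),P\}]=P-L(P)\geq\int_0^P\varphi(R(p))\,dp .
\]
For $p>P$ the integrand is zero.
\end{proof}

This already settles the performance of mechanisms that sell the whole supply as one item.

\begin{corollary}\label{cor:grand}
In every instance, the best offer of the form $(k,p)$ is a $2$-approximation. For $k\geq2$, such offers guarantee no smaller factor.
\end{corollary}
\begin{proof}
Take any $\gamma>\max_p\GFT(k,p)$. If $\gamma<b$, then Lemma~\ref{lem:tail} and $R(p)\geq b-p$ give
\[
s\geq\Phi(b-\gamma)=\frac{(b-\gamma)^2}{b}\geq b-2\gamma .
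\]
If $\gamma\geq b$, then $s\geq b-2\gamma$ holds trivially. So $\OPT\leq s+b\leq2(s+\gamma)$, and we let $\gamma$ decrease to the maximum.

For the second claim, let $v(q)=w(q)=1+\epsilon q$ for all $q\in[k]$. Every offer $(k,p)$ has welfare $1+\epsilon k$, while splitting the units gives $2+\epsilon k$.
\end{proof}

From now on we choose the unit of money so that $b=1+\gamma$. The bound just used then reads $s\geq1/(1+\gamma)$. We need to strengthen it when $v(k)$ can fall below $1$, and we measure this shortfall by
\[
\delta=\E[(1-v(k))^+].
\]

\begin{lemma}\label{lem:seller}
If $\gamma>0$, $b=1+\gamma$, and $\GFT(k,p)\leq\gamma$ for all $p$, then
\[
s\geq\frac1{1+\gamma}+\frac{81\delta-4\gamma}{125}.
\]
\end{lemma}
\begin{proof}
For $\delta=0$ this follows from $s\geq\Phi(1)=1/(1+\gamma)$. Assume that $\delta>0$, and let $\theta=\Prob[v(k)>1]$. We have $\theta>0$ because $b>1$, and we have $\delta\leq1-\theta$. So $d=\delta/(1-\theta)$ lies in $(0,1]$. Since $R(1)=b-1+\delta=\gamma+\delta$, for all $p$ we have
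\[
R(p)\geq1+\gamma-p\qquad\text{and}\qquad
R(p)\geq\E\big[(v(k)-p)\ind[v(k)>1]\big]=\gamma+\delta+\theta(1-p).
\]
These two lines meet at $p=1-d$, at height $\gamma+d$. Apply Lemma~\ref{lem:tail}, using the first line for $p\leq1-d$ and the second for $p\geq1-d$. With \eqref{eq:Phi} this gives
\[
s\geq\Phi(1)-\Phi(d)+\frac{\Phi(d)}\theta=\frac1{1+\gamma}+X,
\qquad\text{where } X=\frac{\delta^2}{\theta(\gamma+\delta-\gamma\theta)} .
\]
If $\delta\geq\gamma$, the denominator of $X$ is at most $\delta\theta(2-\theta)\leq\delta$. Then $X\geq\delta$, which suffices. If $\delta<\gamma$, we bound the denominator by its maximum $(\gamma+\delta)^2/(4\gamma)$ over $\theta$, and obtain
\[
X\geq\frac{4\gamma\delta^2}{(\gamma+\delta)^2}
=\frac{81\delta-4\gamma}{125}+\frac{(9\delta-\gamma)^2(4\gamma-\delta)}{125(\gamma+\delta)^2}
\geq\frac{81\delta-4\gamma}{125}.\qedhere
\]
\end{proof}

We turn to the other quantities. The next lemma bounds the gain of a random price from below in terms of a product, with one factor for each agent.

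\begin{lemma}\label{lem:price}
Let $p$ be drawn from the density $1/(2p^2)$ on $[1/3,1]$. For a value $x\geq0$ and a cost $y\geq0$, put $\bar x=\min\{\max\{x,1/3\},1\}$ and $\tilde y=\min\{y,2/3\}$. Then
\[
\E_p\big[(x-y)\ind[y\leq p\leq x]\big]\geq\frac{3\bar x(1-\tilde y)-1}{2}.
\]
\end{lemma}
\begin{proof}
The left side is non-negative and non-decreasing in $x$, and the right side is constant for $x\geq1$. So assume $x\leq1$. If $x\leq1/3$ or $y\geq2/3$, the right side is at most $0$. Otherwise $\bar x=x$ and $\tilde y=y$, and three cases remain.

If $y\geq x$, then $x(1-y)\leq1/4$ and the right side is negative.

If $1/3\leq y<x$, the left side is $(x-y)^2/(2xy)$, and
\[
\frac{(x-y)^2}{2xy}-\frac{3x(1-y)-1}{2}=\frac{(x/2-y)^2+3x^2(y-1/2)^2}{2xy}\geq0 .
\]

If $0\leq y\leq1/3$, the left side is $(x-y)(3x-1)/(2x)$, so both sides are affine in $y$. They are equal at $y=0$, and the previous case covers $y=1/3$.
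\end{proof}

The maximum over quantities in \eqref{eq:opt} can be bounded in terms of the same truncated values and costs. This is the step that uses the linear order of the bundles.

\begin{lemma}\label{lem:optimum}
If $\GFT(q,p)\leq\gamma$ for all $q\in[k]$ and all $p$, then
\[
\OPT\leq s+b-\frac{1-\delta}2+\Big(\frac12+\gamma\Big)\ln\frac32 .
\]
\end{lemma}
\begin{proof}
Let $\bar v_q$ and $\tilde c_q$ be the truncations of $v(q)$ and $c(q)$ from Lemma~\ref{lem:price}. Both are non-decreasing in $q$, and $\bar v_0=1/3$. For any $j\in\{0,\ldots,k\}$, splitting the following sum at $j$ gives
\[
\sum_{q=1}^k\tilde c_q(\bar v_q-\bar v_{q-1})
\leq\tilde c_j\Big(\bar v_j-\frac13\Big)+\frac23(\bar v_k-\bar v_j)
\leq\frac23\big(c(j)+v(k)-v(j)\big).
\]
Consequently, for every pair of valuations,
\[
\max_j\big(v(j)-c(j)\big)\leq v(k)-\frac32\sum_{q=1}^k\tilde c_q(\bar v_q-\bar v_{q-1}).
\]
Write $a_q=\E[\bar v_q]$ and $\mu_q=\E[\tilde c_q]$. Taking expectations and using independence,
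\begin{equation}\label{eq:sum}
\OPT\leq s+b-\frac32\sum_{q=1}^k\mu_q(a_q-a_{q-1}).
\end{equation}

Now offer $q$ units at the random price of Lemma~\ref{lem:price}. The expected gain is at most $\gamma$, so by independence $\gamma\geq(3a_q(1-\mu_q)-1)/2$. With $\lambda=(1+2\gamma)/3$, this gives $\mu_q\geq(1-\lambda/a_q)^+$. The function $a\mapsto(1-\lambda/a)^+$ is non-decreasing, and it vanishes for $a\leq a_0=1/3$. Hence
\[
\sum_{q=1}^k\mu_q(a_q-a_{q-1})\geq\int_0^{a_k}\Big(1-\frac\lambda a\Big)^+da .
\]
This integral is the area of the set $\{(a,u)\in[0,a_k]\times[0,1]:au\geq\lambda\}$. Integrating in the other order, it equals
\[
\int_0^1\Big(a_k-\frac\lambda u\Big)^+du\ \geq\ \int_{2/3}^1\Big(a_k-\frac\lambda u\Big)du=\frac{a_k}3-\lambda\ln\frac32 .
\]
Finally, $a_k\geq\E[\min\{v(k),1\}]=1-\delta$. Substituting into \eqref{eq:sum} proves the lemma.
\end{proof}

A larger shortfall $\delta$ weakens Lemma~\ref{lem:optimum} and strengthens Lemma~\ref{lem:seller}. We combine the two so that the second effect pays for the first.

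\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to show that $\OPT\leq1.787(s+\gamma)$ for every $\gamma>\max_{q,p}\GFT(q,p)$. If $b\leq\gamma$, this follows from \eqref{eq:opt}. Otherwise divide all valuations, and $\gamma$, by $b-\gamma$, so that $b=1+\gamma$.

Since $\ln(3/2)<0.405466$, Lemma~\ref{lem:optimum} gives
\[
\OPT-(s+\gamma)\leq0.702733+0.405466\,\gamma+0.5\,\delta .
\]
Lemma~\ref{lem:seller} gives $s+\gamma\geq1/(1+\gamma)+0.968\,\gamma+0.648\,\delta$, and therefore
\[
0.787(s+\gamma)\geq\frac{0.787}{1+\gamma}+0.761816\,\gamma+0.5\,\delta .
\]
Subtracting, and applying the inequality of arithmetic and geometric means,
\begin{align*}
1.787(s+\gamma)-\OPT&\geq\frac{0.787}{1+\gamma}+0.35635\,(1+\gamma)-1.059083\\
&\geq2\sqrt{0.787\cdot0.35635}-1.059083 .
\end{align*}
The last expression is positive, because $0.787\cdot0.35635=0.28044745>0.52957^2$ and $2\cdot0.52957=1.05914$.
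\end{proof}

The two theorems do not determine $\sup_k\alpha_k$ exactly, and we do not claim that either bound is optimal. The lower bound covers randomisation of the kind used in \cite{GGKLS}, namely lotteries over deterministic DSIC, IR, SBB mechanisms. It does not cover mechanisms that are truthful only in expectation or only in the Bayesian sense, or that are only weakly budget balanced, since Theorem~\ref{thm:char} does not apply to them.

\appendix
\section{Proof of the Single-Offer Characterisation}\label{app}
Theorem~\ref{thm:char} is due to \cite{GGKLS}. The proof below follows their plan of constructing a profile at which each agent can force a different outcome. We regard the mechanism $\mathbb M$ as a function of $(v,c)$, and call an outcome $(q,p)$ in its range a \emph{trade} if $q\geq1$. By IR, every trade has $p>0$, and the only other possible outcome is $(0,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
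We first find a simple profile for each trade. Let $o=(q,p)=\mathbb M(v,c)$ be a trade. Choose $\epsilon\in(0,p)$. Choose $\sigma>0$ smaller than every increment of $c$ and with $\sigma k<\min\{\epsilon,p-\epsilon\}$, and choose $K>\max\{v(k),p+2\epsilon\}$. Define increasing valuations by setting, for $j\in[k]$,
\[
v^o(j)=\begin{cases}\sigma j& j<q,\\ p+\epsilon+\sigma(j-q)& j\geq q,\end{cases}
\qquad
c^o(j)=\begin{cases}p-\epsilon+\sigma(j-q)& j\leq q,\\ Kj& j>q.\end{cases}
\]
We claim that $\mathbb M(v^o,c^o)=o$.

Let $(j,r)=\mathbb M(v,c^o)$. The seller $c^o$ can obtain utility $\epsilon$ by reporting $c$, and $r\leq v(k)<K$. So $1\leq j\leq q$ and $r\geq p-\sigma(q-j)$. The seller $c$ must not gain by reporting $c^o$, so $r\leq p-(c(q)-c(j))$. By the choice of $\sigma$, it follows that $(j,r)=o$.

Next let $(j,r)=\mathbb M(v^o,c^o)$. The buyer $v^o$ can obtain utility $\epsilon>\sigma k$ by reporting $v$, so $j\geq q$. IR and the choice of $K$ give $j\leq q$. Against $c^o$, the buyers $v$ and $v^o$ thus receive the same quantity. By DSIC they pay the same price, which proves the claim.

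Now suppose that $o=(q,p)$ and $o'=(q',p')$ are distinct trades with $q\leq q'$ and $p\geq p'$. Choose $\epsilon,\sigma,K$ that work for both, and let $D=p-p'+\sigma(q'-q)>0$. At the profile $(v^o,c^{o'})$, the buyer can obtain $o'$ by reporting $v^{o'}$, and the seller can obtain $o$ by reporting $c^o$. Each therefore has utility at least $\epsilon+D$. But their utilities sum to $v^o(j)-c^{o'}(j)$ for some $j$, and this is at most $2\epsilon+D$ for every $j$. This is a contradiction. So the trades form a finite sequence that is strictly increasing in both quantity and price.

It follows that, for either agent, every sufficiently small vector of utilities for the trades is realised by an increasing valuation. Say that a type \emph{likes} a trade $o$ if its utility for $o$ is positive. Say that it \emph{insists on} $o$ if, in addition, its utility for every other trade is negative.

If one agent insists on $o$ and the other likes $o$, then the outcome is $o$. To see this, start from any profile with outcome $o$ and substitute the insisting type. By DSIC it receives positive utility, so the outcome is still $o$. Then substitute the other type. By DSIC the outcome is a trade, and by IR for the insisting type this trade is $o$.

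Finally, suppose that there are two distinct trades $o$ and $o'$. Take a buyer and a seller who like both, such that $o$ is the buyer's unique favourite and $o'$ is the seller's. Each of them can obtain that favourite by reporting a type that insists on it. By DSIC the outcome must then equal both $o$ and $o'$, a contradiction.
\end{proof}

\end{document}
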